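# Spectral Estimators for Multi-Index Models: A Short Proof of the Precise Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods estimate the signal subspace of a multi-index model by the top eigenvectors of a weighted sample covariance matrix. For Gaussian data with proportional sample size and dimension, Kovačević, Zhang and Mondelli determined the limits of the top eigenvalues, the overlaps of the eigenvectors with the signals, and the best weak recovery threshold. We give a short proof of these three results. It imports no limit theorem from random matrix theory and uses no complex analysis: its probabilistic tools are Gordon's comparison inequality and textbook concentration bounds. One application of Gordon's inequality excludes spurious outliers, whatever the signs of the weights. A sign symmetry then identifies the limit of a $p\times p$ Schur complement. The inertia of this matrix gives the eigenvalues, and its inverse gives the overlaps. The overlap formula holds for outliers of any multiplicity, without the eigenspace invariance assumed in the original work.

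## 1 Introduction

In a multi-index model, the response depends on a high-dimensional feature vector only through a few linear projections. One observes $n$ independent pairs $(a_i,y_i)\in\mathbb R^d\times\mathbb R$ with

$$y_i=q(\langle a_i,w_1^*\rangle,\dots,\langle a_i,w_p^*\rangle,\varepsilon_i),\tag{1}$$

and seeks the span of the signals $w_1^*,\dots,w_p^*$. Given a preprocessing function $\mathcal T$, the spectral estimator returns the top $p$ eigenvectors of

$$D=\frac1n\sum_{i=1}^n\mathcal T(y_i)\,a_ia_i^\top.\tag{2}$$

Kovačević, Zhang and Mondelli [KZM25] characterized this estimator for Gaussian features, with $p$ fixed and $n/d\to\delta$. Their proof represents each top eigenvalue as the fixed point of a function glued together from several eigenvalue curves. The limits of these curves come from the theory of generalized spiked covariance matrices [BY12] and its extension to weights of both signs [MM19]. The overlaps require further auxiliary curves, their derivatives, and separate perturbation arguments for multiple eigenvalues and for the edge of the bulk.

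**Main contributions.** We show that these constructions, and the random matrix theory behind them, can be avoided.

1. We prove the eigenvalue and overlap theorems of [KZM25] from two limits: that of the top eigenvalues of the noise block of $D$, and that of its Schur complement at a fixed real point. Both limits are proved here, in four short lemmas.
2. A single identity gives the overlaps of simple outliers, multiple outliers and eigenvectors at the edge. In particular, the invariance hypothesis of [KZM25] is not needed, as its authors suspected. The optimal threshold follows as a corollary.

## 2 Related work

**Multi-index models.** Troiani et al. [TDD+24] computed the weak recovery threshold of approximate message passing. Defilippis et al. [DDM+25] proposed spectral methods with matrix-valued weights to reach it, and Krzakala, Mergny and Piccolo [KMP26] proved that the threshold is indeed reached. Here, as in [KZM25], the weights are scalar.

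**Spectral estimators.** The case $p=1$ is due to Lu and Li [LL20] and to Mondelli and Montanari [MM19]. Three papers that followed [KZM25] are closest to ours.

- Ben Arous, Gheissari, Huang and Jagannath [BGHJ25] derive equations for the outliers and their eigenvectors in a broader class of Gaussian mixture models. Our formula (6) is a projector form of their eigenvector equations.
- [KMP26] treat the leading eigenpair for matrix-valued weights. They analyze a matrix Dyson equation, and they confine the noise spectrum by comparison with a free operator [BCSvH24].
- Péché [Péc26] gives a short Schur complement argument for the outlier eigenvalues when the weights are positive and radial. Its inputs are the anisotropic local law [KY17] and the no-outlier theorem of [BS98].

These papers cover questions that we do not address. The reduction to a Schur complement is common to this literature and is standard for spiked models [BN11], as is reading overlaps from the resolvent (see, e.g., [Noi19]). Our simplification lies in obtaining the inputs of this reduction by elementary means, and in the treatment of eigenvectors at the edge.

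**Gaussian comparison and resolvents.** Lemma A.1 is a variant of Gordon's escape through a mesh [Gor88]. Its closest precursor is the Wasserstein bound of Montanari and Zhou [MZ22] on one-dimensional projections of a Gaussian cloud, also proved with Gordon's inequality. Related variational formulas for spectral edges appear in [MS26, CY26], the latter using Gaussian comparison. Lemma A.2 is the leave-one-out computation of [SB95], carried out on the real axis. Lemma A.3 is a real-variable substitute for the support criterion of [SC95].

## 3 Preliminaries

**Notation.** For a symmetric matrix $M$, we write $\lambda_1^M\ge\lambda_2^M\ge\cdots$ for its eigenvalues and $v_i^M$ for corresponding orthonormal eigenvectors. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Limits, $O(\cdot)$ and $o(\cdot)$ bounds, and statements holding "eventually" are almost sure as $n\to\infty$, unless another limit is indicated.

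**Multi-index models and weak recovery.** We make the following assumptions on (1).

- **(A1)** The $a_i$ are i.i.d. $\mathcal N(0,I_d)$.
- **(A2)** The signals are linearly independent unit vectors, independent of the $a_i$.
- **(A3)** $p$ is fixed and $n/d\to\delta\in(0,\infty)$.
- **(A4)** The $\varepsilon_i$ are i.i.d. and independent of the features and the signals.

By rotational invariance, we may use coordinates in which the signals span $e_1,\dots,e_p$. As in [KZM25], the matrix $\widetilde W^*\in\mathbb R^{p\times p}$ of their first $p$ coordinates is held fixed. Let $s\sim\mathcal N(0,I_p)$, and let $y=q((\widetilde W^*)^\top s,\varepsilon)$ with independent noise $\varepsilon$. The estimator achieves *weak recovery* if $\liminf_n\sum_{i\le p}\langle v_i^D,e_l\rangle^2>0$ for some $l\le p$.

**Spectral estimators.** Put $z=\mathcal T(y)$, $z_i=\mathcal T(y_i)$ and $Z=\operatorname{diag}(z_1,\dots,z_n)$.

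- **(A5)** $\mathcal T$ is bounded and $\mathbb P(z=0)<1$.

Let $\tau$ be the essential supremum of $z$, and let $\tau_+=\max(\tau,0)$. We denote by $h_i\in\mathbb R^p$ the first $p$ coordinates of $v_i^D$, so that $\langle v_i^D,e_l\rangle^2=(h_ih_i^\top)_{ll}$.

**Probabilistic tools.** Besides Bernstein's inequality and the strong law of large numbers, we use two classical facts. All the variables that we average have fourth moments, so the strong law holds under any coupling of the samples for different $n$.

*Gordon's inequality* [Gor85, Theorem 1.1]. Let $X,Y$ be centered Gaussian processes with continuous paths on a product $\mathcal I\times\mathcal J$ of compact Euclidean sets. Suppose that $\mathbb E X_{\iota,v}X_{\iota',v'}\ge\mathbb E Y_{\iota,v}Y_{\iota',v'}$, with equality whenever $\iota=\iota'$. Then, for every continuous deterministic function $c$,

$$\mathbb P\Big(\min_\iota\max_v\,(X_{\iota,v}+c_{\iota,v})\le0\Big)\le\mathbb P\Big(\min_\iota\max_v\,(Y_{\iota,v}+c_{\iota,v})\le0\Big).$$

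Gordon proves this stochastic ordering for finite index sets. It extends to compact sets by taking limits along finer and finer nets.

*Hanson–Wright inequality* [RV13]. Let $\xi$ have i.i.d. standard Gaussian entries or i.i.d. uniform $\pm1$ entries, and let $B$ be a square matrix independent of $\xi$. For $n\ge3$,

$$|\xi^\top B\xi-\operatorname{tr}B|\le\|B\|_F\log^2n\tag{3}$$

with probability at least $1-2e^{-c\log^2n}$, where $c>0$ is universal. By Borel–Cantelli, any polynomial number of such bounds eventually hold simultaneously.

## 4 Main results

Assume (A1)–(A5). For $\alpha>\tau_+$, define

$$\psi(\alpha)=\frac\alpha\delta+\mathbb E\frac{\alpha z}{\alpha-z},\qquad R(\alpha)=\mathbb E\frac{\alpha z\,ss^\top}{\alpha-z}.$$

Since $\frac{\alpha z}{\alpha-z}=z+\frac{z^2}{\alpha-z}$, we have $\psi\ge\mathbb Ez$ and

$$\psi'(\alpha)=\frac1\delta-\mathbb E\frac{z^2}{(\alpha-z)^2},\qquad R'(\alpha)=-\mathbb E\frac{z^2ss^\top}{(\alpha-z)^2}\prec0.\tag{4}$$

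Thus $\psi'$ increases strictly to $1/\delta$. Set

$$\bar\lambda=\inf\{\alpha>\tau_+:\psi'(\alpha)>0\},\qquad\lambda_+=\inf_{\alpha>\tau_+}\psi(\alpha).$$

Then $\psi$ is an increasing bijection from $(\bar\lambda,\infty)$ onto $(\lambda_+,\infty)$. We denote its inverse by $\alpha(\lambda)$.

**Theorem 4.1.** *Let $\alpha_1\ge\dots\ge\alpha_j$ be the solutions in $(\bar\lambda,\infty)$ of*

$$\det(\psi(\alpha)I-R(\alpha))=0,\tag{5}$$

*each repeated according to the dimension of the kernel. Then $0\le j\le p$, and*

$$\lambda_i^D\to\psi(\alpha_i)\quad\text{for }i\le j,\qquad\lambda_i^D\to\lambda_+\quad\text{for every fixed }i>j.$$

So each solution of (5) produces one outlier, and the next eigenvalues stick to the edge $\lambda_+$. The second result describes the eigenvectors on both sides of this transition.

**Theorem 4.2.** *(a) Let $\alpha_k=\dots=\alpha_{k+m-1}$ be one of these solutions, with multiplicity exactly $m$. Let the columns of $H\in\mathbb R^{p\times m}$ be an orthonormal basis of $\ker(\psi(\alpha_k)I-R(\alpha_k))$. Then*

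$$\sum_{i=k}^{k+m-1}h_ih_i^\top\to\psi'(\alpha_k)\,H\big(\psi'(\alpha_k)I_m-H^\top R'(\alpha_k)H\big)^{-1}H^\top.\tag{6}$$

*(b) Suppose that, as $\alpha\downarrow\bar\lambda$, either $\psi'(\alpha)\to0$ or no eigenvalue of $R(\alpha)$ tends to $\lambda_+$. (The first condition holds whenever $\psi$ attains its minimum.) Then $h_i\to0$ for every fixed $i>j$.*

The limit in (6) is positive semidefinite of rank $m$. It therefore has a positive diagonal entry, so every outlier yields weak recovery.

Suppose that $m=1$, or that the range of $H$ is an eigenspace of $R(\alpha)$ for all $\alpha$ near $\alpha_k$. Then $H^\top R'(\alpha_k)H$ is a multiple of $I_m$. With $h$ any column of $H$, the diagonal of (6) becomes

$$\sum_{i=k}^{k+m-1}\langle v_i^D,e_l\rangle^2\to\frac{\psi'(\alpha_k)\,\|H^\top e_l\|^2}{\psi'(\alpha_k)-h^\top R'(\alpha_k)h},\tag{7}$$

which is the overlap formula of [KZM25].

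The third result concerns the choice of $\mathcal T$. For a unit vector $x\in\mathbb R^p$, let $\mu_x(y)=\mathbb E[\langle s,x\rangle^2\mid y]\ge0$, and define $\delta_c\in(0,\infty]$ by

$$\frac1{\delta_c}=\max_{\|x\|=1}\mathbb E\big[(\mu_x(y)-1)^2\big].\tag{8}$$

Let $x_c$ be a maximizer. For this result only, we specify that the estimator picks a uniformly random basis within any multiple eigenspace of $D$.

**Theorem 4.3.** *If $\delta<\delta_c$, then $h_1,\dots,h_p\to0$ for every $\mathcal T$ satisfying (A5). If $\delta>\delta_c$, then*

$$\mathcal T_\delta^*(y)=\frac{r\,(\mu_{x_c}(y)-1)}{1+r\,(\mu_{x_c}(y)-1)},\qquad r=\sqrt{\delta_c/\delta},\tag{9}$$

*satisfies (A5) and achieves weak recovery.*

If $y$ has a conditional density, then $\mu_x(y)=\mathbb E_s[p(y\mid s)\langle s,x\rangle^2]/\mathbb E_s[p(y\mid s)]$. Substituting this in (8) and (9) gives the optimal threshold and preprocessing as written in [KZM25].

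**Remark 4.4** (Comparison with the original statements). In [KZM25], $\bar\lambda$ is defined as the minimizer of $\psi$ on $(\tau,\infty)$, and the results are phrased through $\zeta(\alpha)=\psi(\max(\alpha,\bar\lambda))$. Solutions $\alpha\le\bar\lambda$ of their equation give the value $\zeta(\alpha)=\lambda_+$, so they fall under our case $i>j$. Since $\psi'$ vanishes at a minimizer, the hypothesis of Theorem 4.2(b) is automatic there. Theorems 4.1 and 4.2 therefore contain the original statements, subject to two necessary corrections.

(i) The denominator of (7) is printed in [KZM25] with a plus sign. As $R'\prec0$, that would put $\lim\|h_k\|^2$ outside $[0,1]$ when $m=1$. The minus sign agrees with their finite-$n$ identity and with [LL20].

(ii) We use $\tau_+$ in place of $\tau$. If $\tau<0$, then $\psi(0)=0$ and $\psi'(0)=1/\delta-1$, so nothing changes when $\delta\ge1$. When $\tau<0$ and $\delta<1$, the infimum of $\psi$ on $(\tau,\infty)$ is negative. But $D\preceq0$ has rank at most $n$, so its top eigenvalues equal $0=\lambda_+$.

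The last case also shows that Theorem 4.2(b) needs a hypothesis and that Theorem 4.3 needs a rule for ties. For $\mathcal T\equiv-1$ and $\delta<1$, the kernel of $D$ is a uniformly random subspace of dimension $d-n$. The normalized projection of $e_1$ on it is a top eigenvector whose squared overlap tends to $1-\delta$.

## 5 Proof techniques

**Equivalent spectral characterization.** Let $N=d-p$ and write $a_i=(s_i,\sqrt n\,u_i)$, where $s_i\in\mathbb R^p$ and $u_i\sim\mathcal N(0,I_N/n)$. Let $S$ and $U$ have rows $s_i^\top$ and $u_i^\top$. Then $U$ is independent of $(S,Z)$, and

$$D=\begin{pmatrix}S^\top ZS/n&S^\top ZU/\sqrt n\\U^\top ZS/\sqrt n&P\end{pmatrix},\qquad P=\sum_{i=1}^nz_iu_iu_i^\top.$$

With $G=(\lambda I-P)^{-1}$, the Schur complement of the block $\lambda I-P$ in $\lambda I-D$ is

$$K_n(\lambda)=\lambda I_p-\tfrac1nS^\top MS,\qquad M=Z+ZUGU^\top Z.$$

Its limit will be $K(\lambda)=\lambda I_p-R(\alpha(\lambda))$, defined for $\lambda>\lambda_+$. By (4),

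$$K'(\lambda)=I_p-\frac{R'(\alpha(\lambda))}{\psi'(\alpha(\lambda))}\succeq I_p.\tag{10}$$

All the probability needed for Theorems 4.1 and 4.2 is in the next statement.

**Proposition 5.1.** *For every fixed $k$, $\lambda_k^P\to\lambda_+$. For every fixed $\lambda>\lambda_+$, $K_n(\lambda)\to K(\lambda)$.*

The main obstacle is the upper bound on $\lambda_1^P=\max_{\|x\|=1}\sum_iz_i(Ux)_i^2$. Gordon's inequality lets us replace $\sqrt n\,Ux$ by an arbitrary point $t$ within distance about $\sqrt N$ of a standard Gaussian vector $\xi$. For $\alpha>z_i$, whatever the sign of $z_i$,

$$z_it_i^2\le\alpha(t_i-\xi_i)^2+\frac{\alpha z_i}{\alpha-z_i}\,\xi_i^2,\tag{11}$$

because the two sides differ by $((\alpha-z_i)t_i-\alpha\xi_i)^2/(\alpha-z_i)$. Averaging (11) over $i$ gives exactly the two terms of $\psi(\alpha)$.

Once this bound is known, $G$ is bounded and positive definite for real $\lambda>\lambda_+$, and leaving out one sample gives the diagonal of $M$. The off-diagonal entries do not contribute, because flipping the signs of the $u_i$ randomizes their signs without changing $P$. Appendix A contains the proof.

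**Sketch of the proof of Theorem 4.1.** For $\lambda>\lambda_1^P$, the number of eigenvalues of $D$ above $\lambda$ equals the number of negative eigenvalues of $K_n(\lambda)$. We pass to the limit in this count; see Appendix B.

**Sketch of the proof of Theorem 4.2.** The matrix $K_n(\lambda)^{-1}$ is the signal block of the resolvent of $D$. So the overlap carried by eigenvalues converging to $\theta$ is governed by $\lim_{t\downarrow0}tK(\theta+t)^{-1}$. At an outlier, this limit is (6). At the edge it is zero, since $\psi'\to0$ makes the slope (10) infinite; see Appendix C. Theorem 4.3 is deduced in Appendix D.

## 6 Concluding remarks

The asymptotics of spectral estimators for multi-index models follow from pointwise limits on the real half-line above the bulk, without constructing the limiting spectral distribution. The argument relies on Gaussian features and scalar weights, and it says nothing about gaps inside the bulk. It would be interesting to find an equally short treatment of the matrix-valued weights of [DDM+25, KMP26].

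## References

- [BCSvH24] A. Bandeira, G. Cipolloni, D. Schröder, R. van Handel. Matrix concentration inequalities and free probability II. arXiv:2406.11453.
- [BGHJ25] G. Ben Arous, R. Gheissari, J. Huang, A. Jagannath. Local geometry of high-dimensional mixture models: effective spectral theory and dynamical transitions. arXiv:2502.15655.
- [BN11] F. Benaych-Georges, R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227, 2011.
- [BS98] Z. Bai, J. Silverstein. No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. *Ann. Probab.* 26, 1998.
- [BY12] Z. Bai, J. Yao. On sample eigenvalues in a generalized spiked population model. *J. Multivariate Anal.* 106, 2012.
- [CY26] B. Collins, Y. Yamagishi. A Sudakov–Fernique proof of Lehner-type edge bounds for matrix-valued GUE sums. arXiv:2606.21137.
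- [DDM+25] L. Defilippis, Y. Dandi, P. Mergny, F. Krzakala, B. Loureiro. Optimal spectral transitions in high-dimensional multi-index models. arXiv:2502.02545.
- [Gor85] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.
- [Gor88] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317, 1988.
- [KMP26] F. Krzakala, P. Mergny, V. Piccolo. Spectral phase transitions in Gaussian multi-index models. arXiv:2608.12183.
- [KY17] A. Knowles, J. Yin. Anisotropic local laws for random matrices. *Probab. Theory Related Fields* 169, 2017.
- [KZM25] F. Kovačević, Y. Zhang, M. Mondelli. Spectral estimators for multi-index models: precise asymptotics and optimal weak recovery. arXiv:2502.01583.
- [LL20] Y. M. Lu, G. Li. Phase transitions of spectral initialization for high-dimensional non-convex estimation. *Inf. Inference* 9, 2020.
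- [MM19] M. Mondelli, A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.* 19, 2019.
- [MS26] A. Montanari, B. Saeed. Variational formulas for the spectrum of block Wishart matrices. arXiv:2606.27774.
- [MZ22] A. Montanari, K. Zhou. Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526.
- [Noi19] N. Noiry. Spectral measures of spiked random matrices. arXiv:1903.11731.
- [Péc26] S. Péché. Limiting ESD for a weighted sample covariance matrix. arXiv:2610.40368.
- [RV13] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, 2013.
- [SB95] J. Silverstein, Z. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* 54, 1995.
- [SC95] J. Silverstein, S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* 54, 1995.
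- [TDD+24] E. Troiani, Y. Dandi, L. Defilippis, L. Zdeborová, B. Loureiro, F. Krzakala. Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480.

## Appendix A. Proofs for the equivalent spectral characterization

Proposition 5.1 consists of Lemmas A.3 and A.4 below. Write $P_0=P$ and, for $1\le i\le n$,

$$P_i=P-z_iu_iu_i^\top,\qquad G_i=(\lambda I-P_i)^{-1},\qquad\ell_i=u_i^\top Gu_i.$$

An inverse that does not exist is set to zero. By the first lemma, for $\lambda>\lambda_+$ this happens for only finitely many $n$.

**Lemma A.1.** *We have $\limsup_n\max_{0\le i\le n}\lambda_1^{P_i}\le\lambda_+$ and $\|U\|=O(1)$.*

*Proof.* Fix $\alpha>\tau_+$ and $\lambda>\psi(\alpha)$, and condition on $Z$. The matrix $\Gamma=\sqrt n\,U$ has i.i.d. standard Gaussian entries. Let $g\in\mathbb R^N$, $\xi\in\mathbb R^n$ and $\gamma\in\mathbb R$ be standard Gaussian, independent of each other and of everything else. Consider the compact set

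$$T_\rho=\Big\{t\in\mathbb R^n:\|t\|\le\rho,\ \sum_iz_it_i^2\ge n\lambda\Big\}.$$

If it is nonempty, apply Gordon's inequality with $\iota=(x,t)\in\mathbb S^{N-1}\times T_\rho$, $v\in\mathbb S^{n-1}$ and

$$X=\langle v,\Gamma x\rangle+\gamma,\qquad Y=\langle g,x\rangle+\langle\xi,v\rangle,\qquad c=-\langle v,t\rangle.$$

The covariance of $X$ minus that of $Y$ is $(1-\langle x,x'\rangle)(1-\langle v,v'\rangle)$, which is nonnegative and vanishes when $x=x'$. The two min-max values are $\min_{x,t}\|\Gamma x-t\|+\gamma$ and $\min_t\|\xi-t\|-\|g\|$. Since $\mathbb P(\gamma\le0)=1/2$, we get

$$\mathbb P(\Gamma x\in T_\rho\text{ for some unit }x)\le2\,\mathbb P(\|t-\xi\|\le\|g\|\text{ for some }t\in T_\rho).$$

This also holds trivially if $T_\rho$ is empty. As $\rho\to\infty$, the event on the left increases to $\{\lambda_1^P\ge\lambda\}$. On the event on the right, we sum (11) over $i$ and use $\alpha>0$. This gives

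$$\mathbb P(\lambda_1^P\ge\lambda)\le2\,\mathbb P\Big(\alpha\|g\|^2+\sum_i\frac{\alpha z_i}{\alpha-z_i}\,\xi_i^2\ge n\lambda\Big).$$

Now average over $Z$. The variable on the right is a sum of $N+n$ independent, uniformly subexponential terms, and its mean is $n\psi(\alpha)+o(n)$. By Bernstein's inequality, the probability is exponentially small in $n$. The same argument with $z_i$ replaced by $0$ covers $P_i$. A union bound and Borel–Cantelli give $\limsup_n\max_i\lambda_1^{P_i}\le\lambda$, and $\lambda$ can be taken arbitrarily close to $\lambda_+$.

The special case $z\equiv1$ bounds $\|U\|^2$. ∎

**Lemma A.2.** *Fix $\lambda>\lambda_+$ and let $\alpha=\alpha(\lambda)$. Then*

$$\frac1n\operatorname{tr}G\to\frac1\alpha,\qquad\max_{i\le n}\Big|\ell_i-\frac1{\alpha-z_i}\Big|\to0.$$

*Proof.* All estimates below are uniform in $i$. By Lemma A.1, the spectra of $G$ and of all the $G_i$ eventually lie in a fixed compact subset of $(0,\infty)$. By (3), $\|u_i\|^2\to1/\delta$. Hence $\ell_i$ and $\beta_n:=n/\operatorname{tr}G$ stay bounded away from $0$ and $\infty$.

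The difference $G-G_i=z_iG_iu_iu_i^\top G$ has rank at most one and bounded norm, so its trace is $O(1)$. Since $G_i$ is independent of $u_i$, (3) gives $u_i^\top G_iu_i=1/\beta_n+o(1)$. The formula for $G-G_i$ also gives $\ell_i-u_i^\top G_iu_i=z_i(u_i^\top G_iu_i)\ell_i$, that is,

$$\frac1{\ell_i}=\frac1{u_i^\top G_iu_i}-z_i=\beta_n-z_i+o(1).\tag{12}$$

It remains to show that $\beta_n\to\alpha$. Take a subsequence along which $\beta_n\to\beta>0$. The left side of (12) is bounded below by a positive constant and $\max_iz_i\to\tau$, so $\beta>\tau_+$. Taking the trace of $(\lambda I-P)G=I$ yields

$$\frac\lambda{\beta_n}=\frac Nn+\frac1n\sum_iz_i\ell_i.$$

By (12) and the weak convergence of the empirical law of the $z_i$, the limit of this identity is $\lambda/\beta=1/\delta+\mathbb E[z/(\beta-z)]$. This says that $\psi(\beta)=\lambda$.

To identify the root, apply the same argument to a fixed $\lambda'\in(\lambda_+,\lambda)$. Along a further subsequence we obtain $\beta'>\tau_+$ with $\psi(\beta')=\lambda'<\psi(\beta)$. Moreover $\beta'\le\beta$, because $\operatorname{tr}G$ decreases in $\lambda$. Since $\psi$ decreases on $(\tau_+,\bar\lambda]$, this forces $\beta>\bar\lambda$. Hence $\beta=\alpha$. ∎

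**Lemma A.3.** *For every fixed $k$, $\lambda_k^P\to\lambda_+$.*

*Proof.* The upper bound is Lemma A.1. Work on the almost sure event where Lemma A.2 holds for all rational $\lambda>\lambda_+$. Suppose that $\lambda_k^P\le\lambda_+-\eta$ along a subsequence, with $\eta>0$. We show that $\psi'(\bar\lambda)$ would be both zero and positive.

Let $\Pi$ project onto the top $k-1$ eigenvectors of $P$. For rational $\lambda>\lambda_+$, eventually along the subsequence,

$$G\preceq\eta^{-1}I+\|G\|\,\Pi,\qquad\sum_iu_i^\top\Pi u_i\le k\|U\|^2=O(1).$$

Taking the normalized trace gives $1/\alpha(\lambda)\le1/(\delta\eta)$. For any $t<\tau$, a positive fraction of the indices satisfy $z_i>t$. Averaging $\ell_i$ over these indices gives $1/(\alpha(\lambda)-t)\le1/(\delta\eta)$. Thus $\alpha(\lambda)\ge\tau_++\delta\eta$. Letting $\lambda\downarrow\lambda_+$ shows that $\bar\lambda>\tau_+$, and therefore $\psi'(\bar\lambda)=0$.

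Next, take rationals $\lambda>\lambda'>\lambda_+$. For $i\ge k$,

$$\frac1{\lambda'-\lambda_i^P}-\frac1{\lambda-\lambda_i^P}\le\frac{\lambda-\lambda'}{\eta^2},$$

while the terms with $i<k$ are $O(1)$. Summing over $i$ and dividing by $n$, we obtain in the limit

$$\frac1{\alpha(\lambda')}-\frac1{\alpha(\lambda)}\le\frac{\lambda-\lambda'}{\delta\eta^2}.$$

Letting $\lambda'\uparrow\lambda$ gives $\psi'(\alpha(\lambda))\ge\delta\eta^2/\alpha(\lambda)^2$. Letting $\lambda\downarrow\lambda_+$ then gives $\psi'(\bar\lambda)>0$, a contradiction. ∎

**Lemma A.4.** *For every fixed $\lambda>\lambda_+$, $K_n(\lambda)\to K(\lambda)$.*

*Proof.* Let $\alpha=\alpha(\lambda)$ and fix $x\in\mathbb R^p$. Put $b=Sx$ and $B_{il}=b_ib_lM_{il}/n$. By polarization, it suffices to prove that $\mathbf 1^\top B\mathbf 1\to x^\top R(\alpha)x$, where $\mathbf 1$ is the all-ones vector.

Let $\sigma_1,\dots,\sigma_n$ be i.i.d. uniform signs, independent of the data. Replacing each $u_i$ by $\sigma_iu_i$ preserves the law of $(S,Z,U)$, leaves $G$ unchanged, and multiplies $B_{il}$ by $\sigma_i\sigma_l$. Hence the triples

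$$(\mathbf 1^\top B\mathbf 1,\ \operatorname{tr}B,\ \|B\|_F)\qquad\text{and}\qquad(\sigma^\top B\sigma,\ \operatorname{tr}B,\ \|B\|_F)$$

have the same law. By (3), eventually

$$|\mathbf 1^\top B\mathbf 1-\operatorname{tr}B|\le\|B\|_F\log^2n\le\frac{\|M\|\,\max_ib_i^2}{\sqrt n}\,\log^2n.$$

The right side tends to zero, since $\|M\|=O(1)$ by Lemma A.1 and $\max_ib_i^2=O(\log^2n)$ by (3). Finally, Lemma A.2 gives, uniformly in $i$,

$$M_{ii}=z_i+z_i^2\ell_i=\frac{\alpha z_i}{\alpha-z_i}+o(1).$$

So $\operatorname{tr}B=\frac1n\sum_i\langle s_i,x\rangle^2M_{ii}\to x^\top R(\alpha)x$ by the law of large numbers. ∎

## Appendix B. Proof for the characterization of eigenvalues

*Proof of Theorem 4.1.* Let $\kappa_1(\lambda)\le\dots\le\kappa_p(\lambda)$ be the eigenvalues of $K(\lambda)$. By (10) and Weyl's inequality, each is continuous and increases strictly to $+\infty$ on $(\lambda_+,\infty)$. Their zeros correspond to the solutions of (5) through $\lambda=\psi(\alpha)$. Consequently $j\le p$, the function $\kappa_i$ vanishes exactly at $\theta_i:=\psi(\alpha_i)$ for $i\le j$, and $\kappa_i>0$ for $j<i\le p$.

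Fix $\lambda>\lambda_+$ distinct from all the $\theta_i$. Then $K(\lambda)$ is invertible and has $\#\{i:\theta_i>\lambda\}$ negative eigenvalues. By Proposition 5.1, eventually the same is true of $K_n(\lambda)$, and $\lambda I-P\succ0$. Block elimination shows that $\lambda I-D$ is congruent to $K_n(\lambda)\oplus(\lambda I-P)$. By Sylvester's law of inertia, eventually

$$\#\{i:\lambda_i^D>\lambda\}=\#\{i:\theta_i>\lambda\}.$$

Applying this to a countable dense set of $\lambda$ gives $\lambda_i^D\to\theta_i$ for $i\le j$, and $\limsup\lambda_{j+1}^D\le\lambda_+$. For fixed $i>j$, Cauchy interlacing gives the matching lower bound $\lambda_i^D\ge\lambda_i^P\to\lambda_+$. ∎

## Appendix C. Proof for the characterization of eigenvectors

*Proof of Theorem 4.2.* Taking the upper left $p\times p$ blocks of $(\lambda I-D)^{-1}$ and of $I_d$ gives

$$K_n(\lambda)^{-1}=\sum_{i=1}^d\frac{h_ih_i^\top}{\lambda-\lambda_i^D},\qquad\sum_{i=1}^dh_ih_i^\top=I_p.\tag{13}$$

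For fixed $\lambda>\lambda_+$ distinct from the $\theta_i$, the first identity holds eventually, and its left side tends to $K(\lambda)^{-1}$. Below, $t$ ranges over the rationals.

*(a) Outliers.* Let $\theta=\theta_k$ and $C=\{k,\dots,k+m-1\}$. By Theorem 4.1, there is $\eta>0$ such that eventually $|\lambda_i^D-\theta|\ge2\eta$ for all $i\notin C$. Take $\lambda=\theta+t$ in (13), with $0<t<\eta$, and multiply by $t$. The coefficient of $h_ih_i^\top$ tends to $1$ for $i\in C$, and it has absolute value at most $t/\eta$ for $i\notin C$. Therefore

$$\limsup_n\Big\|\sum_{i\in C}h_ih_i^\top-tK(\theta+t)^{-1}\Big\|\le\frac t\eta.\tag{14}$$

Complete the columns of $H$, which span $\ker K(\theta)$, to an orthonormal basis. In this basis, as $t\downarrow0$,

$$K(\theta+t)=\begin{pmatrix}tH^\top K'(\theta)H+O(t^2)&O(t)\\O(t)&K_\perp+O(t)\end{pmatrix},$$

where $K_\perp$ is invertible and $H^\top K'(\theta)H\succeq I_m$. Block inversion gives

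$$tK(\theta+t)^{-1}\to H\big(H^\top K'(\theta)H\big)^{-1}H^\top.$$

By (10), this is the right side of (6). Letting $t\downarrow0$ in (14) proves (a).

*(b) The edge.* Fix $i>j$. Let $\eta=(\theta_j-\lambda_+)/2$, or $\eta=1$ if $j=0$. Take $\lambda=\lambda_++t$ in (13), with $0<t<\eta$. Eventually, the terms of index greater than $j$ are positive semidefinite, and the sum of the other terms has norm at most $1/\eta$. Since $\lambda_i^D\to\lambda_+$,

$$\limsup_n\|h_i\|^2\le t\,\|K(\lambda_++t)^{-1}\|+\frac t\eta=\max_{l\le p}\frac t{|\kappa_l(\lambda_++t)|}+\frac t\eta.$$

As $t\downarrow0$, each $\kappa_l(\lambda_++t)$ has a limit in $[-\infty,\infty)$, by monotonicity. If this limit is nonzero, the corresponding ratio tends to zero.

If the limit is zero, an eigenvalue of $R(\alpha)$ tends to $\lambda_+$ as $\alpha\downarrow\bar\lambda$, so by hypothesis $\psi'(\alpha)\to0$. By (4), $-R'(\alpha)\succeq-R'(\bar\lambda+1)\succ0$ for $\bar\lambda<\alpha\le\bar\lambda+1$. Hence (10) shows that, for every $L$, we have $K'(\lambda)\succeq LI$ for all $\lambda$ close enough to $\lambda_+$. Weyl's inequality then gives $\kappa_l(\lambda_++t)\ge Lt$ for small $t$. So this ratio also tends to zero, and $h_i\to0$. ∎

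## Appendix D. Proof of Theorem 4.3

We follow the Cauchy–Schwarz argument of [MM19, KZM25]. Write $f_\alpha=z/(\alpha-z)$. For $\alpha>\bar\lambda$ and a unit vector $x$, the definitions and (4) give

$$x^\top K(\psi(\alpha))\,x=\alpha\Big(\frac1\delta-\mathbb E\big[f_\alpha\cdot(\mu_x(y)-1)\big]\Big),\qquad\mathbb Ef_\alpha^2<\frac1\delta.\tag{15}$$

*Below the threshold.* Let $\delta<\delta_c$. By (8), (15) and Cauchy–Schwarz,

$$K(\psi(\alpha))\succeq\alpha\Big(\frac1\delta-\frac1{\sqrt{\delta\delta_c}}\Big)I\succ0\qquad\text{for all }\alpha>\bar\lambda.$$

Thus $j=0$. If $\bar\lambda>0$, this lower bound stays away from zero as $\alpha\downarrow\bar\lambda$, so Theorem 4.2(b) applies. It also applies if $\bar\lambda=0$ and $\psi'(0^+)=0$.

In the remaining case, $z\le0$ and $\psi'(0^+)=1/\delta-\mathbb P(z\ne0)>0$. Then $D\preceq0$ has rank at most $\#\{i:z_i\ne0\}$. So eventually its top eigenspace is its kernel, which has dimension at least $cd$ for some $c>0$. Given $D$, a uniform unit vector $v$ in this kernel satisfies $\mathbb E\langle v,e_l\rangle^4\le3/(cd)^2$. Markov's inequality and Borel–Cantelli give $h_i\to0$ for $i\le p$.

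*Above the threshold.* Let $\delta>\delta_c$ and $z=\mathcal T_\delta^*(y)$. Since $\mu_{x_c}\ge0$ and $0<r<1$, we have $-r/(1-r)\le z<1$. Moreover,

$$f_1=r\,(\mu_{x_c}(y)-1),\qquad\mathbb Ef_1^2=\frac{r^2}{\delta_c}=\frac1\delta.$$

In particular, (A5) holds. For $\alpha>1$, we have $|f_\alpha|<|f_1|$ whenever $z\ne0$. Hence $\psi'(\alpha)>0$, and so $\bar\lambda\le1$.

Take $x=x_c$ in (15) and let $\alpha\downarrow1$. By dominated convergence, the quadratic form tends to

$$\frac1\delta-\frac r{\delta_c}=\frac1\delta-\frac1{\sqrt{\delta\delta_c}}<0.$$

So $\kappa_1$ takes a negative value, which means that $j\ge1$. Theorem 4.2(a) gives weak recovery. ∎
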